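# The Exact Price of Monge Registration in Low-Rank Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport clustering (Schmidt et al., 2026) builds a rank-$K$ transport plan by clustering the pairs of an optimal matching. Its guarantees concern the total cost, much of which may be paid by every plan. We ask what it loses on the *excess* cost, the part above the full-rank optimum. For the squared Euclidean cost, the answer is governed by the asymmetry $\theta$ of the Bregman divergence of the Brenier potential. At every rank and in every dimension, registration multiplies the optimal excess by at most $(1+\theta)/2$. For each Monge map $T$, this is exactly the worst case for $T\times T$. If the potential has condition number $\kappa$, one Euclidean $K$-means call achieves the sharp factor $(1+\sqrt\kappa)/2$. Among smooth maps in dimension at least two, only affine maps never incur a loss. We also determine the worst-case ratios of total cost. For general metrics the ratio is exactly $5/2$, improving the known bound of $3$. For kernel costs it is exactly $2+\sqrt2$.

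## 1 Introduction

Low-rank optimal transport (OT) seeks the cheapest coupling that is a mixture of $K$ product measures (Forrow et al., 2019; Scetbon et al., 2021). A solution clusters two datasets and aligns the clusters. When the datasets coincide, the problem is $K$-means (Scetbon & Cuturi, 2022).

Schmidt et al. (2026) reduce the general problem to clustering by *Monge registration*: they compute an optimal matching and require matched points to share a cluster. Let $\gamma\le1$ be the full-rank optimum divided by the rank-$K$ optimum. They prove that registration multiplies the cost by at most $1+\gamma$ for metrics of negative type, $1+\gamma+\sqrt{2\gamma}$ for kernel costs, and $2+\gamma$ for general metrics. Their lower bounds, which prescribe the cluster sizes, are $2$ for a metric and $3$ for a kernel cost. They suggest that stable Monge maps may do better. Matching before clustering also underlies fairlet decompositions (Chierichetti et al., 2017), and Cheng et al. (2026) approximate the total cost of the related fair $K$-means and sparse barycenter problems.

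A ratio of total costs can say little about a co-clustering. Under the squared Euclidean cost, translating one dataset adds the same constant to every plan. After a long enough translation, *every* coupling satisfies the kernel bound above. The excess over the full-rank cost is unaffected. It is the approximation error studied by Scetbon & Cuturi (2022), and it tends to zero as $K$ grows. We know of no earlier multiplicative guarantee for it between distinct measures.

**Contributions.** We bound the loss in excess cost by the Bregman asymmetry of the Monge map, and show that the bound is attained by the product of any map with itself (Theorem 4.1). We give a $K$-means algorithm with the sharp dependence on the condition number, which tolerates sampling error (Theorem 4.2). We characterize the smooth maps for which registration is lossless (Theorem 4.3). Finally, we find the exact ratio of total costs for all three cost classes and every $\gamma$ (Theorem 4.4).

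## 2 Background

**Low-rank Optimal Transport.** Let $\mathrm{OT}$ be the optimal transport cost between $\mu$ and $\nu$ for a cost $c$. The *excess* of a coupling $P$ is
$$\mathcal E(P)=\int c\,dP-\mathrm{OT}.$$
Let $\mathrm{LR}_K$ be the infimal cost of a coupling of the form $\sum_{k\le K}g_k\,\mu_k\otimes\nu_k$, where $g$ is a probability vector and $\mu_k,\nu_k$ are probability measures.

Datasets $X=(x_i)_{i\le n}$ and $Y=(y_i)_{i\le n}$ carry uniform weights and may contain repeated points. We index them so that $x_i\mapsto y_i$ is an optimal matching, and write $C_{ij}=c(x_i,y_j)$. A *co-clustering* is a pair of partitions $(I_k),(J_k)$ of $[n]$ into at most $K$ parts with $|I_k|=|J_k|$. Its cost is
$$\frac1n\sum_k\frac1{|I_k|}\sum_{i\in I_k,\,j\in J_k}C_{ij},$$
and $\mathrm{OPT}_K$ is the least such cost.

**Monge Registration.** A co-clustering is *registered* if $I_k=J_k$ for all $k$. Transport clustering minimizes over these. Its value $\mathrm{TC}_K$ satisfies
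$$\mathrm{OT}\le \mathrm{LR}_K\le\mathrm{OPT}_K\le\mathrm{TC}_K .$$
Put $S_{ij}=\frac12(C_{ij}+C_{ji}-C_{ii}-C_{jj})$, which is nonnegative because the matching is optimal. A registered co-clustering has excess
$$\mathcal E=\frac1n\sum_k\frac1{|I_k|}\sum_{i,j\in I_k}S_{ij}.\tag{1}$$
For general measures with Monge map $T$, we define $\mathrm{TC}_K$ by letting the $\mu_k$ be the conditional laws of $\mu$ on the cells of a Borel partition, with $\nu_k=T_\sharp\mu_k$.

**Bregman Divergences.** Unless stated otherwise, $c(x,y)=\|x-y\|^2$ and measures have finite second moments. A *Brenier map* will mean $T=\nabla\varphi$, where $\varphi$ is differentiable and strictly convex on an open convex set $\Omega\subseteq\mathbb R^d$ and $T(\Omega)$ is convex. With $\varphi^*$ the convex conjugate, define
$$D(x,x')=\varphi(x)+\varphi^*(Tx')-\langle x,Tx'\rangle,$$
$$S(x,x')=D(x,x')+D(x',x)=\langle x-x',Tx-Tx'\rangle .$$
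The function $D\ge0$ is the Bregman divergence of $\varphi$. If $y_i=Tx_i$, then $S_{ij}=S(x_i,x_j)$.

The difference $\|x-Tx'\|^2-2D(x,x')$ is a function of $x$ plus a function of $x'$. Hence every coupling $P$ of $\mu$ and $T_\sharp\mu$ has
$$\mathcal E(P)=2\int D(x,T^{-1}y)\,dP(x,y).\tag{2}$$

## 3 The Price of Registration

**Definition 3.1.** For a Brenier map $T$, let $\mathrm{Price}(T)\in[1,\infty]$ be the least constant such that
$$\mathrm{TC}_K-\mathrm{OT}\le\mathrm{Price}(T)\,(\mathrm{LR}_K-\mathrm{OT})$$
for all $K$ and all pairs $(\mu,T_\sharp\mu)$.

> *Which property of the Monge map determines the price of keeping its pairs together?*

Equations (1) and (2) suggest an answer. A registered plan that sends mass from $x$ to $Tx'$ sends equal mass from $x'$ to $Tx$, so it pays for both $D(x,x')$ and $D(x',x)$. An unrestricted plan can use the cheaper direction and restore the marginals elsewhere. This leads to the *asymmetry*
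$$\theta(T)=\sup_{x\ne x'}\frac{D(x',x)}{D(x,x')},$$
the least constant with $S\le(1+\theta)D$. It equals $1$ for affine maps. Its reciprocal is the symmetry coefficient of Bauschke et al. (2017), and its finiteness is tied to the engulfing property in Monge–Ampère theory (Forzani & Maldonado, 2004).

For computation we replace $D$ by a squared distance between midpoints of matched pairs, using the parametrization of monotone maps due to Minty (1962).

**Algorithm 1 (Midpoint clustering).**

1. **Input:** datasets $X,Y$, a rank $K$ and a matrix $A\succ0$.
2. Compute an optimal matching $x_i\mapsto y_i$.
3. Run $K$-means on the points $z_i=\frac12(A^{1/2}x_i+A^{-1/2}y_i)$.
4. **Output:** the registered plan of the resulting partition.

## 4 Theoretical Results

The proofs are in Appendix A.

**The price is governed by asymmetry.** Write $T\times T$ for the Brenier map $(x,x')\mapsto(Tx,Tx')$.

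**Theorem 4.1.** *Every Brenier map $T$ satisfies*
$$\mathrm{Price}(T)\ \le\ \frac{1+\theta(T)}2\ =\ \mathrm{Price}(T\times T).$$
*The lower bound on $\mathrm{Price}(T\times T)$ holds already for finite datasets, with $\mathrm{OPT}_K$ in place of $\mathrm{LR}_K$.*

For datasets, with $\gamma=\mathrm{OT}/\mathrm{OPT}_K$, the theorem gives
$$\mathrm{TC}_K\le\Big(1+(1-\gamma)\frac{\theta-1}2\Big)\mathrm{OPT}_K .$$
For bounded $\theta$ this factor tends to $1$ as $\gamma\to1$, which is where the earlier bound is largest.

**A guarantee from one $K$-means call.** Let $\mathcal F(A,\kappa)$ be the set of functions on $\mathbb R^d$ with $\kappa^{-1/2}A\preceq\nabla^2\varphi\preceq\kappa^{1/2}A$ in the sense of distributions. Define the *misfit* of the matched data by
$$\eta=\inf_{\varphi\in\mathcal F(A,\kappa)}\ \frac2n\sum_i\big(\varphi(x_i)+\varphi^*(y_i)-\langle x_i,y_i\rangle\big).$$
It vanishes if $y_i=\nabla\varphi(x_i)$ for some $\varphi\in\mathcal F(A,\kappa)$.

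**Theorem 4.2.** *If $\varphi\in\mathcal F(A,\kappa)$, then $\theta(\nabla\varphi)\le\sqrt\kappa$. For arbitrary datasets, Algorithm 1 with an $\alpha$-approximate $K$-means solver returns a plan $\hat P$ with*
$$\mathcal E(\hat P)\le\alpha\,\frac{1+\sqrt\kappa}{2}\Big(\sqrt{\mathrm{LR}_K-\mathrm{OT}+\eta}+\sqrt{\eta/2}\Big)^2 .$$
*For every $\kappa\geq1$, no method that returns a registered co-clustering can guarantee a factor below $(1+\sqrt\kappa)/2$, even in the plane with $\eta=0$.*

Comparing Bregman divergences with squared distances is standard in clustering (Ackermann et al., 2010). Doing so in the $x$-coordinates alone gives a factor $\kappa$ here, and the midpoints give the square root. For fixed $K$, one can take $\alpha=1+\epsilon$ in randomized polynomial time (Kumar et al., 2004).

**When registration is lossless.**

**Theorem 4.3.** *Let $d\ge2$, and let $T$ be a $C^1$ Brenier map with positive definite Jacobian. The following are equivalent:*

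1. *$T$ is affine;*
2. *$\mathrm{Price}(T)=1$;*
3. *$\mathrm{TC}_2=\mathrm{OPT}_2$ for every finite dataset $X$ in $\Omega$ with $Y=T(X)$.*

Halmos et al. (2025) recover Monge maps from optimal low-rank plans that keep matched pairs together. Theorem 4.3 shows that smoothness alone cannot ensure this property.

On the line, $\mathrm{TC}_K=\mathrm{OPT}_K$ always. To see this, order the clusters by their target means. Reassign the sources in sorted order, and then the targets, keeping the sizes. By the rearrangement inequality neither step increases the cost, and the result is registered. This is why Theorem 4.3 needs $d\ge2$ and the lower bound of Theorem 4.1 uses a product.

**Exact ratios of total cost.** We now drop all assumptions on the matching.

**Theorem 4.4.** *For every metric cost,*
$$\mathrm{TC}_K\le\big(\tfrac32+\gamma\big)\,\mathrm{OPT}_K .$$
*For each $\gamma_0\in[0,1]$ and each class below, there are instances with $K=4$, $\gamma\to\gamma_0$ and*
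$$\frac{\mathrm{TC}_4}{\mathrm{OPT}_4}\longrightarrow
\begin{cases}
1+\gamma_0&\text{(metrics of negative type)},\\
1+\gamma_0+\sqrt{2\gamma_0}&\text{(kernel costs)},\\
\frac32+\gamma_0&\text{(general metrics)}.
\end{cases}$$
*In these instances the cluster sizes are unrestricted, and the optimal matching is unique up to repeated points.*

The first two limits meet the upper bounds of Schmidt et al. (2026, Theorem 4.1), so all three curves are exact. We do not determine the curves for $K=2,3$, or the best constant in Theorem 4.1 at a fixed rank.

## 5 Examples

**Gaussians.** The Monge map between nondegenerate Gaussians is affine. Schmidt et al. (2026) observed that the registered problem is then ordinary $K$-means. By Theorem 4.1, its solution is also a global optimum of low-rank OT at every rank.

**Log-concave measures.** Let $\mu=e^{-V}$ and $\nu=e^{-W}$, with $a_VI\preceq\nabla^2V\preceq b_VI$ and $a_WI\preceq\nabla^2W\preceq b_WI$ for positive constants. Caffarelli's (2000) contraction theorem, applied in both directions, gives
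$$\sqrt{a_V/b_W}\,I\preceq\nabla^2\varphi\preceq\sqrt{b_V/a_W}\,I.$$
The price is therefore at most $\frac12\big(1+(b_Vb_W/a_Va_W)^{1/4}\big)$ in every dimension.

**Convex bodies.** The asymmetry can also be bounded without Hessian estimates, by the centered-section method of Caffarelli (1992b).

**Proposition 5.1.** *Let $\mu,\nu$ have densities $f,g$ on bounded open convex subsets of $\mathbb R^d$, with $\Lambda=\frac{\sup f}{\inf f}\cdot\frac{\sup g}{\inf g}<\infty$. Then for every $K$,*
$$\mathrm{TC}_K-\mathrm{OT}\le C_d\,\Lambda\,(\mathrm{LR}_K-\mathrm{OT}),$$
*where $C_d$ depends only on $d$, and not on the two sets.*

**Samples.** Let $X$ and $Y$ be i.i.d. samples from $\mu$ and $(\nabla\varphi)_\sharp\mu$, with $\varphi\in\mathcal F(A,\kappa)$. Then $\eta$ is at most the empirical OT cost minus the empirical means of $\|x\|^2-2\varphi(x)$ and $\|y\|^2-2\varphi^*(y)$. This tends to zero almost surely. So the population condition number suffices in Theorem 4.2, however irregular the empirical matching is.

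**Clustering the endpoints.** Schmidt et al. (2026) initialize with the better of $K$-means on $X$ and $K$-means on $Y$. Take
$$X=\{0,e_1,2e_2,\lambda e_3\},\qquad T=\mathrm{diag}(\lambda,1,1/\lambda),\qquad \lambda>4,\qquad K=3.$$
Both choices merge a pair with $S_{ij}=\lambda$. Algorithm 1 with $A=T$ merges the optimal pair, which has $S_{ij}=4$. Thus the endpoint initialization has an unbounded excess ratio even for linear maps.

## Impact Statement

This work is mathematical and involves no data or experiments.

## A Appendix

### A.1 Approximation guarantees

The functions $\varphi$ and $\varphi^*$ have affine minorants, and $\varphi(x)+\varphi^*(Tx)=\langle x,Tx\rangle$. They are therefore integrable for $\mu$ and $T_\sharp\mu$ respectively. The first two identities below are the centroid identities of Banerjee et al. (2005).

**Lemma A.1.** *Let $\sigma$ be a probability measure bounded by a multiple of $\mu$. Put $a=\int x\,d\sigma$ and $b=T^{-1}\int Tx\,d\sigma$. For every $q\in\Omega$,*
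$$\int D(x,q)\,d\sigma=\int D(x,a)\,d\sigma+D(a,q),\tag{3}$$
$$\int D(q,x)\,d\sigma=D(q,b)+\int D(b,x)\,d\sigma,\tag{4}$$
$$\iint D\,d\sigma\,d\sigma=\int S(x,a)\,d\sigma=\int S(x,b)\,d\sigma.\tag{5}$$

*Proof.* The points $a,b$ lie in $\Omega$ because $\Omega$ and $T(\Omega)$ are convex. Expanding the definition of $D$ gives (3) and (4). All three terms of (5) equal $\int\langle x,Tx\rangle\,d\sigma-\langle a,Tb\rangle$. ∎

*Proof of Theorem 4.1 (upper bound).* Let $P=\sum_kg_k\,\mu_k\otimes T_\sharp\mu_k'$ be a coupling with all $g_k>0$, so that $\sum g_k\mu_k=\sum g_k\mu'_k=\mu$. Put $a_k=\int x\,d\mu_k$ and $b_k=T^{-1}\int Tx\,d\mu_k'$. By (2)–(4),
$$\tfrac12\mathcal E(P)=\sum_kg_k\Big[\int D(x,a_k)\,d\mu_k+D(a_k,b_k)+\int D(b_k,x)\,d\mu_k'\Big]\ge F+F',$$
where $F=\int\min_kD(x,a_k)\,d\mu$ and $F'=\int\min_kD(b_k,x)\,d\mu$.

Partition $\Omega$ according to the first index minimizing $D(x,a_k)$. Let $\sigma$ be the conditional law on cell $k$, with mean $a$. By (5) and (3),
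$$\iint D\,d\sigma\,d\sigma\le(1+\theta)\int D(x,a)\,d\sigma\le(1+\theta)\int D(x,a_k)\,d\sigma .$$
By (2), this registered plan has excess at most $2(1+\theta)F$. Partitioning according to $D(b_k,x)$ and using (5) and (4) gives excess at most $2(1+\theta)F'$. Averaging the two bounds,
$$\mathrm{TC}_K-\mathrm{OT}\le(1+\theta)(F+F')\le\tfrac{1+\theta}2\,\mathcal E(P).$$
The divergence of $T\times T$ is the sum of the divergences of its factors. Hence $\theta(T\times T)=\theta(T)$, and the same bound holds for $T\times T$. ∎

**Lemma A.2.** *Let $\varphi\in\mathcal F(I,\kappa)$, $s=\sqrt\kappa$, $\xi=x-x'$ and $\zeta=Tx-Tx'$. Then*
$$(1+s)D(x,x')\ \ge\ \frac{\|\xi\|^2+\|\zeta\|^2}2\ \ge\ \Big\|\frac{\xi+\zeta}2\Big\|^2\ \ge\ \langle\xi,\zeta\rangle .$$

*Proof.* The last two inequalities hold for all vectors. The first is an equality if $s=1$. For $s>1$, the function $\varphi-\|\cdot\|^2/2s$ is convex on $\mathbb R^d$ with $(s-1/s)$-Lipschitz gradient. The standard lower bound on the divergence of such a function (see Taylor et al., 2017) gives
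$$D(x,x')\ge\frac{\|\xi\|^2}{2s}+\frac{\|\zeta-\xi/s\|^2}{2(s-1/s)}=\frac{s(\|\xi\|^2+\|\zeta\|^2)-2\langle\xi,\zeta\rangle}{2(s^2-1)}.$$
Now use $2\langle\xi,\zeta\rangle\le\|\xi\|^2+\|\zeta\|^2$. ∎

*Proof of Theorem 4.2 (upper bound).* The substitution $(x,y)\mapsto(A^{1/2}x,A^{-1/2}y)$ preserves $\langle x,y\rangle$. It therefore preserves optimal matchings, excesses, $\theta$ and $\eta$, so we may take $A=I$. Lemma A.2 gives $\theta\le s$.

For a list $z=(z_i)$, let $Q(z)=\min_{q_1,\dots,q_K}\frac1n\sum_i\min_k\|z_i-q_k\|^2$. We have $S_{ij}=\langle x_i-x_j,y_i-y_j\rangle\le\|z_i-z_j\|^2$, so (1) gives
$$\mathcal E(\hat P)\le2\alpha\,Q(z).\tag{6}$$

Fix $\varphi\in\mathcal F(I,\kappa)$, with gradient $T$, and put
$$e_{ij}=D(x_i,T^{-1}y_j),\quad \eta_\varphi=\frac2n\sum_ie_{ii},\quad u_i=\frac{x_i+Tx_i}2,\quad v_j=\frac{T^{-1}y_j+y_j}2 .$$
For any coupling $P$ of rank at most $K$, Lemma A.2 gives
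$$\mathcal E(P)+\eta_\varphi=2\sum_{ij}P_{ij}e_{ij}\ge\frac2{1+s}\sum_{ij}P_{ij}\|u_i-v_j\|^2\ge\frac2{1+s}\big(Q(u)+Q(v)\big).$$
For the last step, note that $u$ and $v$ are independent within each component of $P$. Their mean squared distance there is at least the sum of their variances.

Lemma A.2 also gives
$$\|z_i-u_i\|^2+\|z_i-v_i\|^2=\tfrac14\big(\|Tx_i-y_i\|^2+\|x_i-T^{-1}y_i\|^2\big)\le\tfrac{1+s}2\,e_{ii}.$$
The function $\sqrt Q$ is $1$-Lipschitz for the root-mean-square distance between lists. The triangle inequality in $\mathbb R^2$ now yields
$$\sqrt{2Q(z)}\le\sqrt{Q(u)+Q(v)}+\sqrt{\tfrac{1+s}4\eta_\varphi}\le\sqrt{\tfrac{1+s}2}\Big(\sqrt{\mathcal E(P)+\eta_\varphi}+\sqrt{\eta_\varphi/2}\Big).$$
Take infima over $P$ and $\varphi$, and apply (6). ∎

The metric bound uses a dependent rounding along cycles, in the spirit of Gandhi et al. (2006).

*Proof of Theorem 4.4 (upper bound).* Take an optimal co-clustering $(I_k),(J_k)$. Form a directed multigraph on the clusters in which each index $i\in I_k\cap J_l$ is an arc from $k$ to $l$. In-degrees equal out-degrees, so the arcs split into simple directed cycles, with loops allowed.

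For each cycle independently, toss a fair coin. Depending on the outcome, assign all its arcs to their initial vertices or all to their final vertices. This gives a random partition of $[n]$, and hence a registered co-clustering.

Fix $k$ and put $N=|I_k|$. Exactly $N$ cycles pass through $k$. Cycle $a$ has an outgoing arc $i_a\in I_k$ and an incoming arc $j_a\in J_k$. It gives cluster $k$ one index $r_a\in\{i_a,j_a\}$, and these choices are independent. Write $u_a=x_{i_a}$, $v_a=y_{j_a}$ and $h_i=C_{ii}$. The triangle inequality gives
$$\begin{aligned}
C_{i_ai_b}&\le c(u_a,u_b)+h_{i_b},& C_{j_aj_b}&\le h_{j_a}+c(v_a,v_b),\\
C_{i_aj_b}&=c(u_a,v_b),& C_{j_ai_b}&\le h_{j_a}+c(v_a,u_b)+h_{i_b}.
\end{aligned}$$
For $a\ne b$ it follows that
$$\mathbb E\,C_{r_ar_b}\le\tfrac14\big[c(u_a,u_b)+c(v_a,v_b)+c(u_a,v_b)+c(v_a,u_b)\big]+\tfrac12(h_{j_a}+h_{i_b}).$$
This also holds for $a=b$, where the left side is $\frac12(h_{i_a}+h_{j_a})$.

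Let $B=\sum_{a,b}c(u_a,v_b)$. Averaging $c(u_a,u_b)\le c(u_a,v_e)+c(v_e,u_b)$ over $e$ gives $\sum_{a,b}c(u_a,u_b)\le2B$, and likewise for the $v_a$. Therefore
$$\mathbb E\,\frac1N\sum_{a,b}C_{r_ar_b}\le\frac32\cdot\frac BN+\frac12\sum_{i\in I_k}h_i+\frac12\sum_{j\in J_k}h_j .$$
Summing over $k$ and dividing by $n$ gives $\mathrm{TC}_K\le\frac32\mathrm{OPT}_K+\mathrm{OT}$. ∎

### A.2 Lower bounds

Like those of Schmidt et al. (2026), most of our examples hold the clusters in place with heavily repeated points.

**Lemma A.3.** *Suppose an optimal matching consists of $m$ copies of each of $K$ anchor pairs and a fixed finite set $L$ of other pairs. Suppose $S_{kl}>0$ for distinct anchors $k,l$. Then*
$$\liminf_{m\to\infty}\ n(\mathrm{TC}_K-\mathrm{OT})\ge2\sum_{w\in L}\min_kS_{wk}.$$

*Proof.* It suffices to consider sequences of partitions along which $n\mathcal E$ is bounded. Anchor $k$ has at least $m/K$ copies in some cluster $I_k$. Since $n=Km+O(1)$, each copy of another anchor in $I_k$ contributes at least a positive constant to $n\mathcal E$ in (1). So all but $O(1)$ members of $I_k$ are copies of anchor $k$.

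For large $m$ the clusters $I_1,\dots,I_K$ are thus distinct, and there are no others. A pair $w\in L$ lying in $I_k$ contributes at least $(2-o(1))S_{wk}$. ∎

*Proof of Theorem 4.1 (lower bound).* Fix $p\ne p'$ in $\Omega$, and put $D_0=D(p,p')$ and $S_0=S(p,p')$. Divide each leg of the path
$$(p',p')\to(p,p')\to(p,p)$$
into $N$ equal steps. This gives $K=2N+1$ anchors $q_1,\dots,q_K$. Let $X$ contain $m$ copies of each anchor and the single point $w=(p',p)$. Let $Y$ be its image under $T\times T$. We keep the letters $D,S$ for the product map.

Every anchor has second coordinate $p'$ or first coordinate $p$, so $S(w,q_k)\ge S_0$. By Lemma A.3,
$$\liminf_m\ n(\mathrm{TC}_K-\mathrm{OT})\ge2S_0 .$$

For a competing co-clustering, start with one cluster per anchor. Add the source point $w$ to cluster $1$ and its image to cluster $K$. Restore the balance by moving one source copy of $q_k$ to cluster $k+1$, for each $k<K$. By (2), as $m\to\infty$,
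$$n\mathcal E\to2\Big[D(w,q_1)+D(q_K,w)+\sum_{k<K}D(q_k,q_{k+1})\Big].$$
The first two terms both equal $D_0$. The sum is at most $\sum_{k<K}S(q_k,q_{k+1})$, which telescopes on each leg and equals $2S_0/N$. Hence
$$\liminf_m\frac{\mathrm{TC}_K-\mathrm{OT}}{\mathrm{OPT}_K-\mathrm{OT}}\ge\frac12\Big(\frac{D_0}{S_0}+\frac1N\Big)^{-1}.$$
Let $N\to\infty$, and use $\sup_{p,p'}S_0/D_0=1+\theta$. ∎

*Proof of Theorem 4.2 (sharpness).* On $\mathbb R$, let $Tx=x/s$ for $x\le0$ and $Tx=sx$ for $x\ge0$. The potential of $T\times T$ lies in $\mathcal F(I,s^2)$. For $p=1$ and $p'=-s$ we have $S_0=(1+s)^2$ and $D_0=1+s$. The preceding construction gives ratios approaching $(1+s)/2$. ∎

*Proof of Theorem 4.4 (lower bounds).* It suffices to treat $0<\gamma_0<1$, since the endpoints follow by a diagonal argument.

**Negative type and kernel costs.** In the plane take $c(x,y)=\|x-y\|_p^p$. For $p=1$ this is a metric of negative type, and for $p=2$ it is a kernel cost. Define $\delta$ by $\delta^p=2\gamma_0$.

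Take an axis-parallel square of side $2+\delta$, with corners $q_1,\dots,q_4$ in cyclic order. Put $m$ copies of every corner in both datasets. On the side $q_kq_{k+1}$, add a source $x_k$ at distance $1$ from $q_k$ and a target $y_k$ at distance $1$ from $q_{k+1}$.

Give the corners dual potential $0$ and the added points dual potential $\gamma_0$. We have $c(x_k,y_k)=2\gamma_0$. The cost between an added point and a corner is at least $1$, and $c(x_k,y_l)\ge2$ for $l\ne k$. So the potentials are feasible, and they are tight only on equal corners and on the pairs $(x_k,y_k)$. This matching is therefore uniquely optimal, and $n\,\mathrm{OT}=8\gamma_0$.

Attaching $x_k$ and $y_{k-1}$ to corner $q_k$ shows that
$$n\,\mathrm{OPT}_4\le4\cdot\frac{2m+2}{m+1}=8.$$
Lemma A.3 gives
$$\liminf_m\ n\,\mathrm{TC}_4\ge\sum_k\min_l\big[c(x_k,q_l)+c(q_l,y_k)\big]=4\big(1+(1+\delta)^p\big).$$
This equals $8(1+\gamma_0)$ for $p=1$ and $8(1+\gamma_0+\sqrt{2\gamma_0})$ for $p=2$.

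Schmidt et al. (2026, Theorem 4.1) bound $\mathrm{TC}_4$ by $\mathrm{OPT}_4+\mathrm{OT}$ for $p=1$, and by $\mathrm{OPT}_4+\mathrm{OT}+\sqrt{2\,\mathrm{OT}\cdot\mathrm{OPT}_4}$ for $p=2$. These bounds force $n\,\mathrm{OPT}_4\to8$, and the stated limits follow.

**General metrics.** Split the $n=4m$ indices into equal sets $V_k$, $k\in\mathbb Z/4$. Write $i\to j$ if $i\in V_k$ and $j\in V_{k+1}$ for some $k$. Join $x_i$ to $y_i$ by an edge of length $\gamma_0$, and join $x_i$ to $y_j$ by an edge of length $1$ when $i\to j$. Let $c$ be the path metric.

The identity is the unique optimal matching, and $\mathrm{OT}=\gamma_0$. The co-clustering $I_k=V_k$, $J_k=V_{k+1}$ shows that $\mathrm{OPT}_4\le1$.

A path from $x_i$ to $y_j$ with $i\ne j$ has an odd number of edges and at least one unit edge. If it has two or more unit edges, its length is at least $2+\gamma_0$. If it has exactly one, then either $i\to j$, or $j\to i$ and its length is at least $1+2\gamma_0$.

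Call $i,j$ *adjacent* if $i\to j$ or $j\to i$. Then $\frac12(C_{ij}+C_{ji})$ is at least $1+\gamma_0$ for adjacent indices, and at least $2+\gamma_0$ for other distinct indices. Adjacency is bipartite, so a cluster of size $N$ contains at most $N^2/2$ ordered adjacent pairs. Its contribution to $n$ times the cost is at least
$$\frac1N\Big[(2+\gamma_0)N^2-\frac{N^2}2-2N\Big]=\Big(\frac32+\gamma_0\Big)N-2 .$$
Thus $\mathrm{TC}_4\ge\frac32+\gamma_0-8/n$. Our upper bound forces $\mathrm{OPT}_4\to1$, which completes the proof. ∎

### A.3 Lossless registration

*Proof of Theorem 4.3.* Theorem 4.1 shows that statement 1 implies statement 2, which clearly implies statement 3. Assume statement 3 and write $H=\nabla T$. We first show that
$$Tw-To\ \text{ and }\ H(o)(w-o)\ \text{ are linearly dependent for all }o,w\in\Omega.\tag{7}$$

If (7) fails, there is a vector $v$ with
$$a:=\langle H(o)(w-o),v\rangle>0,\qquad b:=-\langle Tw-To,v\rangle>0 .$$
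Let $X$ consist of $o$, $w$ and $m$ copies of each of $q_\pm=o\pm tv$, for small $t>0$. The divergences between $o$ and $q_\pm$ are $O(t^2)$. From the definition of $D$,
$$D(w,q_-)-D(w,q_+)=\langle w-o,Tq_+-Tq_-\rangle+O(t^2)=2ta+o(t),$$
$$D(q_+,w)-D(q_-,w)=-2t\langle v,Tw-To\rangle+O(t^2)=2tb+o(t).$$
Put $G=D(w,q_+)+D(q_-,w)$. Both $S(w,q_+)$ and $S(w,q_-)$ are then at least $G+2t\min(a,b)+o(t)$. By Lemma A.3,
$$\liminf_m\ n(\mathrm{TC}_2-\mathrm{OT})\ge2G+4t\min(a,b)+o(t).$$

Now attach the source $w$ and the target $To$ to the anchor $q_+$. Attach the source $o$ and the target $Tw$ to $q_-$. This co-clustering has $\lim_mn\mathcal E=2G+O(t^2)$. Taking $t$ small and then $m$ large contradicts statement 3. This proves (7).

Property (7) is preserved by translations of the source and target, and by $(x,y)\mapsto(Mx,M^{-\top}y)$. Near any given point we may therefore assume that the point is $0$, with $T0=0$ and $H(0)=I$.

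Taking $o=0$ in (7) shows that $\nabla\varphi(w)$ is parallel to $w$. Spheres are connected since $d\ge2$, so $\varphi$ is radial on a small ball. There $Tw=\lambda(\|w\|)w$, where $\lambda$ is positive and $C^1$ away from $0$. Taking $o=re_1$ and $w=re_2$ in (7) shows that
$$\lambda(r)(e_2-e_1)\quad\text{and}\quad\lambda(r)e_2-\big(\lambda(r)+r\lambda'(r)\big)e_1$$
are parallel. Hence $\lambda'=0$. So $H$ is locally constant, and $T$ is affine on the connected set $\Omega$. ∎

### A.4 Asymmetry on convex bodies

*Proof of Proposition 5.1.* Call the two sets $\Omega$ and $\Omega'$. By Caffarelli (1992a), applied in both directions, the optimal map is a homeomorphism $T=\nabla\varphi:\Omega\to\Omega'$ with $\varphi$ strictly convex and $C^1$. By Theorem 4.1 it suffices to prove $S\le C_d\Lambda D$. The constant $C_d$ may change from line to line.

Extend $\varphi$ to $\mathbb R^d$ as the supremum of its tangent planes. The extension is Lipschitz, with subgradients in $\overline{\Omega'}$. By strict convexity, $y\in\Omega'$ is a subgradient only at $T^{-1}y$. Hence $|\partial\varphi(E)|=|T(E\cap\Omega)|$ for Borel sets $E$.

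**Centered sections.** For $o\in\Omega$, $h>0$ and $\xi\in\mathbb R^d$, let
$$u(x)=\varphi(x)-\varphi(o)-h-\langle\xi,x-o\rangle,\qquad Z=\{u<0\},\qquad V(\xi,h)=\int_Z|u|.$$
For $\xi\in\Omega'$ the set $Z$ is bounded. For other $\xi$, the function $u$ is nonincreasing in some direction, so $V=\infty$.

By Fatou's lemma, $V$ is lower semicontinuous. It is convex in $\xi$, and strictly so on $\Omega'$ because distinct slopes give distinct bounded sets $Z$. It therefore has a unique minimizer $\xi(h)$, which is continuous in $h$ by compactness and uniqueness. We use this slope. The first-order condition says that $o$ is the centroid of $Z$.

We claim that if $p\in\partial Z$ and $x=p+\tau(o-p)$ with $0\le\tau\le1$, then
$$|u(x)|^d\le C_d\Lambda\,\tau\,h^d.\tag{8}$$
The claim is affine invariant. By John's lemma we may assume $o=0$ and $B_1\subset Z\subset B_{C_d}$. The centroid property $-Z\subset dZ$ and convexity give $|u|\le(d+1)h$ on $Z$. So subgradients of $u$ on $\frac12Z$ have norm at most $2(d+1)h$.

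Since $\frac12(Z\cap\Omega)\subset(\frac12Z)\cap\Omega$, the density bounds give
$$|\partial u(Z)|\le2^d\Lambda\,|\partial u(\tfrac12Z)|\le C_d\Lambda h^d.$$
Alexandrov's maximum principle for a convex function vanishing on $\partial Z$ (Figalli, 2017, Chapter 2) states that
$$|u(x)|^d\le C_d\,\mathrm{diam}(Z)^{d-1}\,\mathrm{dist}(x,\partial Z)\,|\partial u(Z)|.$$
This proves (8).

**Restriction to a line.** Fix $x_0\ne x_1$ in $\Omega$. Put $x_t=x_0+t(x_1-x_0)$, $S_0=S(x_0,x_1)$ and
$$\psi(t)=\frac{\varphi(x_t)-\varphi(x_0)-\langle Tx_0,x_t-x_0\rangle}{S_0}.$$
This function is convex and nonnegative, with $\psi(0)=0$ and $\psi'(1)=1$. We must bound $\epsilon=\psi(1)=D(x_1,x_0)/S_0$ from below. Put $r=1/(4d)$ and $\delta=4\epsilon$. If $\delta>r$ we are done, so assume $\delta\le r$.

Take centered sections at $o=x_{1-r}$. Each meets the line in an interval $(t_-,t_+)$ whose two parts, on either side of $1-r$, have lengths within a factor $d$ of each other. Strict convexity then forces $t_+<1$ for small $h$. Also $t_+\to\infty$ as $h\to\infty$, since $\varphi$ is Lipschitz and $\xi(h)$ is bounded. By continuity we can choose $h$ with $t_+=1+\delta$. Then $t_-\ge1-r-d(r+\delta)>0$.

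Let $M=\psi(1+\delta)$, so that $M\ge\delta=4\epsilon$. Let $\ell$ be the secant of $\psi$ over $[t_-,t_+]$. On this interval, $0\le\ell\le M$ and $|u(x_t)|=S_0(\ell(t)-\psi(t))$. In particular $h\le S_0M$. Moreover $\ell(1)\ge Mr/(r+\delta)\ge M/2$, so
$$|u(x_1)|\ge S_0(M/2-\epsilon)\ge h/4 .$$
Applying (8) with $\tau=\delta/(r+\delta)\le16d\epsilon$ gives $\epsilon\ge1/(C_d\Lambda)$. ∎
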